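# A sharp trajectory-length threshold for inverse optimal control of nonlinear systems with smooth transition densities under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) recovers the weights of a cost function from demonstrations. We determine how the attainable accuracy depends on the number $M$ and the length $N$ of noisy demonstrations. We consider discounted Markov decision processes on compact sets with an unknown initial distribution. The transition density is known, has $r$ integrable derivatives in the next state, and depends smoothly on the action. The features are twice differentiable, and the noiseless IOC problem is well conditioned. Under known Gaussian observation noise, the minimax error $R$ of the cost weights over this class satisfies
$$\log(1/R)=(1+o(1))\min\{rN\log\log M,\ \tfrac12\log M\}$$
as $N\to\infty$ with $N\le\log M$. The parametric rate $M^{-1/2}$ has a sharp threshold at $N=\log M/(2r\log\log M)$, and no fixed length gives a polynomial minimax rate. The upper bound is attained by alternating an observer for the state distribution with a convex program. It holds from any starting point and needs no mixing assumption.

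## 1. Introduction

A cost function learned from demonstrations is useful only if its weights are accurate. Since recorded states and actions contain sensor noise, anyone who collects demonstrations needs to know how many to record and how long each should be.

For nonlinear systems, the difficulty is that optimality is a property of the distribution of the noise-free trajectory. Gaussian noise almost erases the high-frequency part of this distribution. A nonlinear policy can turn that invisible part into a visible shift of the actions, which looks like a change of cost. The unknown initial distribution is therefore an ill-posed nuisance, even when only one cost weight is unknown.

We show that the length of the demonstrations removes this nuisance, and we determine how fast.

### 1.1. Related works

The occupation measure approach to IOC was developed in [3] for continuous time and in [2] for discrete-time stochastic systems. Minimizing optimality residuals on noisy data is in general inconsistent [4]. Estimators that account for noise are given in [5] for linear quadratic problems and in [6] for finite-horizon deterministic problems.

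The closest work is by Wang, Ringh and Zhang [1]. They estimate occupation moments from the observation model and the dynamics, and insert them into a convex program. Their theorem states that the Bellman residual vanishes in an iterated limit of sample size and polynomial degrees. It allows any weak Feller kernel and gives no rate. Parametric rates are proved in [7] for entropy-regularized problems with exact observations. In [8], the bias caused by observation noise is bounded but not removed.

In statistics, rates for nonlinear regression and autoregression with measurement error are given in [9, 10]. There, parametric rates require a weighted regression function that is smooth relative to the noise density. Likelihood theory for hidden Markov models [11] treats one long ergodic trajectory. With many short trajectories one meets the initial conditions problem of panel econometrics [12]. We know of no earlier result that determines the trade-off studied here.

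Several of our tools are borrowed:

- Overwriting the low modes of a model forecast by measured ones is a device from data assimilation [13].
- Our cost update is a form of feature matching [14], and alternating it with a policy update resembles [15].
- Moment matching is a standard route to Gaussian lower bounds [16].
- Our hard instance uses the index structure of Fenwick's tree [17].

### 1.2. The contributions

Under Assumptions 2.1–2.4, which are stronger than those of [1], we prove the following.

- **Upper bound.** For any known noise with an exponential moment, an algorithm made of $O(\log M)$ convex cost updates attains error $O(M^{-1/2})$ when $N\ge(1+\kappa)\log M/(2r\log\log M)$, for any fixed $\kappa>0$. This follows from the finite-sample bound in Theorem 4.3.
- **Lower bound.** For Gaussian noise and $N\le\log M$, every estimator has worst-case error at least $(\log M)^{-(rN+2r+7)(1+o(1))}$ (Theorem 5.5). The two bounds give the minimax exponent and the sharp threshold (Theorem 5.6).
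- **Deterministic dynamics.** The smoothness of the kernel cannot simply be dropped. With a deterministic kernel and Gaussian noise, the error can be at least of order $(N+\log M)^{-7}$ (Proposition 5.3).

*Notations:* We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_{L^2}=(\mathbb E|\xi|^2)^{1/2}$. For a signed measure, $\|\cdot\|$ is the total variation norm, which equals the $L^1$ norm of its density if it has one. For an integrable $q$ on $\mathbb R^{n_x}$, let $\|q\|_{(s)}=\sum_{|\mathbf d|\le s}\|\partial^{\mathbf d}q\|$, with distributional derivatives. Here $|\mathbf d|$ is the order of the multi-index $\mathbf d$. Positive constants $C,c$ may change from line to line. They depend only on $r$, $B$, $\alpha$, the dimensions and the noise law.

## 2. Problem formulation

Let $X\subset[-1,1]^{n_x}$ and $A\subset[-1,1]^{n_a}$ be compact state and action spaces. Let $Q$ be a transition kernel and $\alpha\in(0,1)$ a discount factor. Fix an integer $r\ge1$ and a constant $B\ge1$.

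**Assumption 2.1 (Transition kernel).** $Q$ is weak Feller. Each $Q(\cdot\mid x,a)$ has a density $q_{x,a}$, extended by zero outside $X$, with
$$\|q_{x,a}\|_{(r)}\le B,\qquad \|q_{x,a}-q_{x,a'}\|_{(1)}\le B|a-a'|.$$

**Assumption 2.2 (Cost function).** The running cost is $\theta^\top\varphi(x,a)$. The weight $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^{n_\ell}$ on which $|\theta|\le B$. The map $\varphi$ is $C^2$ on $[-1,1]^{n_x+n_a}$, with $|\varphi|,|D\varphi|,|D^2\varphi|\le B$.

The set $\Theta$ also fixes the scale of the cost. By standard dynamic programming [18], the optimal value function $V_\theta$ is continuous and
$$\psi_\theta:=\theta^\top\varphi+\alpha Q^*V_\theta-V_\theta\ge0,$$
where $Q^*V(x,a)=\int V\,dQ(\cdot\mid x,a)$. For each $\theta$ fix a measurable policy $\pi_\theta$ with $\psi_\theta(x,\pi_\theta(x))=0$, and let $P_\theta(x,\cdot)=Q(\cdot\mid x,\pi_\theta(x))$. As an infimum of linear functions, $\theta\mapsto V_\theta(x)$ is concave and $B/(1-\alpha)$-Lipschitz.

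The expert uses $\pi_{\bar\theta}$, with $\bar\theta\in\Theta$, and starts from a distribution $\rho_0$. Let $\rho_t$ be the law of $x_t$ and $\mu_t$ the law of $\eta_t=(x_t,a_t)$. Define
$$F_t=\sum_{s\ge0}\alpha^s\langle\varphi,\mu_{t+s}\rangle,\qquad \Delta_t(\theta)=\theta^\top F_t-\langle V_\theta,\rho_t\rangle.$$
Thus $\Delta_t(\theta)$ is the expert's suboptimality for the cost $\theta$ from time $t$ on, and $\Delta_t(\bar\theta)=0$.

**Assumption 2.3 (Regularity and persistent excitation).** For all $t\ge0$ and $\theta\in\Theta$,
$$\int|\pi_\theta-\pi_{\bar\theta}|\,d\rho_t\le B|\theta-\bar\theta|,\qquad \Delta_t(\theta)\ge|\theta-\bar\theta|^2/B.$$

This assumption concerns only the noiseless problem.

**Assumption 2.4 (Observation noise).** We observe $M$ independent copies of $(y_0,\dots,y_N)$, where $y_t=\eta_t+v_t$. The $v_t$ are i.i.d. and independent of the trajectory. Their law $\nu$ is known, and $\mathbb E e^{|v_t|/\sigma_0}\le2$ for some $\sigma_0>0$.

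**Remark 2.5.** Assumption 2.1 covers systems $x_{t+1}=f(x_t,a_t)+w_t$ that stay in $X$, when $f$ is continuous and uniformly Lipschitz in $a$, and the density of $w_t$ has finite $\|\cdot\|_{(\max\{r,2\})}$ norm. If $A$ is finite, the second inequality follows from the first with a larger $B$, so densities of bounded variation are allowed with $r=1$.

For Assumption 2.3, suppose that $\psi_\theta(x,a)\ge c|a-\pi_\theta(x)|^2$ for all $\theta,x,a$. Since $\psi_\theta-\psi_{\bar\theta}$ is $C|\theta-\bar\theta|$-Lipschitz in $a$, we get $|\pi_\theta-\pi_{\bar\theta}|\le C|\theta-\bar\theta|$. Moreover, $\Delta_t(\theta)\ge\langle\psi_\theta,\mu_t\rangle$. The second inequality therefore holds, for some $B$, whenever $\int|\pi_\theta-\pi_{\bar\theta}|^2d\rho_t\ge c|\theta-\bar\theta|^2$.

A *model* is a tuple $(X,A,Q,\varphi,\Theta)$, and it is known to the estimator.

**Problem 2.6.** Determine the minimax error
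$$R(M,N)=\sup_{\text{model}}\ \inf_{\hat\theta}\ \sup_{(\bar\theta,\rho_0)}\|\hat\theta-\bar\theta\|_{L^2},$$
where the suprema are subject to Assumptions 2.1–2.3, and construct an estimator that attains it.

## 3. The algorithm construction

### 3.1. The noiseless case

For a vector $F$ and a nonnegative measure $\rho$, consider the convex program
$$\min_{\theta\in\Theta,\ V\in\mathcal C(X)}\ \theta^\top F-\langle V,\rho\rangle\quad\text{s.t.}\quad\theta^\top\varphi+\alpha Q^*V-V\ge0.\tag{1}$$
For fixed $\theta$, every feasible $V$ lies below $V_\theta$, and $V_\theta$ is feasible. So (1) minimizes $\theta^\top F-\langle V_\theta,\rho\rangle$ over $\Theta$. With $(F,\rho)=(F_t,\rho_t)$, its unique optimal weight is $\bar\theta$. It remains to estimate this pair at one time $t$.

### 3.2. Moment estimation from noisy observations

Define polynomials $\Lambda_{\mathbf d}$ by
$$\frac{e^{z^\top y}}{\mathbb Ee^{z^\top v_t}}=\sum_{\mathbf d}\Lambda_{\mathbf d}(y)\frac{z^{\mathbf d}}{\mathbf d!}.$$
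For complex $z$ with $|z|\le1/(2\sigma_0)$, the denominator is within $\sqrt2-1$ of $1$. Cauchy's estimate then gives
$$|\Lambda_{\mathbf d}(y)|\le2\,\mathbf d!\,C^{|\mathbf d|}e^{|y|/(2\sigma_0)}.$$
Taking expectations in the generating function gives $\mathbb E[\Lambda_{\mathbf d}(y_t)\mid\eta_t]=\eta_t^{\mathbf d}$. This is the triangular moment correction of [1]. The sample mean $\hat m_{t,\mathbf d}$ of $\Lambda_{\mathbf d}(y_t)$ therefore satisfies
$$\|\hat m_{t,\mathbf d}-\mathbb E\eta_t^{\mathbf d}\|_{L^2}\le C^{|\mathbf d|+1}\mathbf d!\,M^{-1/2}.\tag{2}$$

The next lemma isolates the part of a density that these moments determine.

**Lemma 3.1.** For each integer $k\ge2$ there is a real polynomial $\Gamma_k$ of degree at most $Ck$, whose coefficients have absolute sum at most $C^k$, such that the operator
$$(S_k\rho)(x)=\mathbf 1_X(x)\int\Gamma_k(x-x')\rho(dx')$$
satisfies $\|q-S_kq\|\le Ck^{-s}\|q\|_{(s)}$ for $s\in\{1,r\}$ and all $q$ vanishing outside $X$.

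*Proof.* Write $n=n_x$. Let $\hat\chi$ be smooth, real, even, supported in the unit ball and equal to $1$ near $0$. Put
$$\chi_k(z)=(2\pi)^{-n}\int\hat\chi(\xi/k)\cos(\xi^\top z)\,d\xi.$$
This kernel has integral one and vanishing moments of every positive order. Also $\int|z|^s|\chi_k|\,dz\le Ck^{-s}$. Taylor's formula in $L^1$, applied first to mollifications of $q$, gives $\|q-\chi_k*q\|\le Ck^{-s}\|q\|_{(s)}$.

Define $\Gamma_k$ by replacing the cosine with its Taylor polynomial of degree $C_0k$. For $z\in X-X$ and $|\xi|\le k$ we have $|\xi^\top z|\le2\sqrt n\,k$. If the integer $C_0$ is large, it follows that $|\Gamma_k-\chi_k|\le Ck^ne^{-k}\le Ck^{-r}$ on $X-X$. This proves the approximation bound. The coefficients have absolute sum at most $Ck^ne^{\sqrt nk}$. ∎

Given integers $k_t\ge2$, the function $S_{k_t}\rho_t$ is linear in the moments of $\rho_t$ of degree at most $Ck_t$. Let $\tilde\rho_t$ be the result of substituting their estimates. By (2) and Minkowski's inequality, the error $\xi_t:=\|\tilde\rho_t-S_{k_t}\rho_t\|$ satisfies
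$$\|\xi_t\|_{L^2}\le k_t^{C_1k_t}M^{-1/2}\tag{3}$$
for a constant $C_1$.

### 3.3. An observer for the state distribution

Section 4 fixes three integers $H,n_0,k_0$ and a polynomial approximation $\tilde\varphi$ of $\varphi$. None depends on $M$ or $N$. For $N\ge H$ and an integer $k\ge k_0$, put
$$N_0=N-H,\qquad k_t=k+\lfloor(N_0-t)/n_0\rfloor\quad(1\le t\le N_0).$$
The degrees decrease with time. Early steps can use high degrees because later steps damp their sampling error.

Given a trial weight $\theta$ and any probability measure $\hat\rho_0$ on $X$, run
$$\hat\rho_t=\tilde\rho_t+(I-S_{k_t})(\hat\rho_{t-1}P_\theta),\qquad t=1,\dots,N_0.\tag{4}$$
The data supply the low frequencies and the trial closed loop supplies the rest.

Let $\rho^+$ be the positive part of $\hat\rho_{N_0}$. Let $\mu_s^\theta$ be the image of $\rho^+P_\theta^s$ under $x\mapsto(x,\pi_\theta(x))$. Let $\hat\varphi_t$ be the estimate of $\langle\tilde\varphi,\mu_t\rangle$ formed from the $\hat m_{t,\mathbf d}$. We estimate $F_{N_0}$ by
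$$\hat F=\sum_{s=0}^H\alpha^s\big(\hat\varphi_{N_0+s}+\langle\varphi-\tilde\varphi,\mu_s^\theta\rangle\big)+\sum_{s>H}\alpha^s\langle\varphi,\mu_s^\theta\rangle.\tag{5}$$

### 3.4. The complete algorithm

**Algorithm 1 (IOC with a distribution observer).**

*Input:* the model, $\alpha$, $\nu$, the data, $k\ge k_0$, a guess $\hat\rho_0$, and any $\theta\in\Theta$.

1. Compute $\tilde\rho_1,\dots,\tilde\rho_{N_0}$ and $\hat\varphi_{N_0},\dots,\hat\varphi_N$.
2. Repeat $\lceil\log_2M\rceil$ times:
   - Compute $\pi_\theta$, then $\rho^+$ from (4) and $\hat F$ from (5).
   - Solve (1) with $(\hat F,\rho^+)$ to objective accuracy $1/M$, and replace $\theta$ by the result.
3. Return $\hat\theta=\theta$.

We treat (1) and the forward problem as subroutines with measurable outputs. Their discretization is not analysed here.

## 4. Convergence analysis

Assumptions 2.1–2.4 hold throughout this section. The first lemma shows that the observer forgets its initialization quickly and is only weakly affected by a wrong trial weight.

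**Lemma 4.1.** There are constants $n_0,C_2$ such that, for all sufficiently large $k$ and all $\theta\in\Theta$,
$$\|\hat\rho_{N_0}-\rho_{N_0}\|\le Z+2C_2|\theta-\bar\theta|/k.$$
The random variable $Z$ does not depend on $\theta$, and
$$\|Z\|_{L^2}\le\|\hat\rho_0-\rho_0\|\prod_{t=1}^{N_0}\frac{C_2}{k_t^r}+2n_0k^{C_1k}M^{-1/2}.$$

*Proof.* Let $e_t=\hat\rho_t-\rho_t$. Since $\rho_t=\rho_{t-1}P_{\bar\theta}$,
$$e_t=(\tilde\rho_t-S_{k_t}\rho_t)+(I-S_{k_t})(e_{t-1}P_\theta)+(I-S_{k_t})\big(\rho_{t-1}(P_\theta-P_{\bar\theta})\big).$$
Apply Lemma 3.1 to each $q_{x,\pi_\theta(x)}$ with $s=r$, and to each $q_{x,\pi_\theta(x)}-q_{x,\pi_{\bar\theta}(x)}$ with $s=1$. Assumptions 2.1 and 2.3 give
$$\|e_t\|\le\xi_t+C_2k_t^{-r}\|e_{t-1}\|+C_2|\theta-\bar\theta|/k.$$
Take $k\ge\max\{4,C_2^2\}$, so that $C_2j^{-r}\le j^{-1/2}\le1/2$ for all $j\ge k$. Iterating proves the first claim with
$$Z=\|e_0\|\prod_{t=1}^{N_0}\frac{C_2}{k_t^r}+\sum_{t=1}^{N_0}\xi_t\prod_{u=t+1}^{N_0}\frac{C_2}{k_u^r}.$$

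At most $n_0$ times have $k_t=k+i$. Each of them is followed by $n_0$ times of each degree $k,\dots,k+i-1$. By (3), the sum in $Z$ has $L^2$ norm at most $n_0M^{-1/2}\sum_{i\ge0}g_i$, where
$$g_i=(k+i)^{C_1(k+i)}\prod_{j=k}^{k+i-1}j^{-n_0/2}.$$
Choose $n_0=\lceil4C_1\rceil+2$. With $j=k+i\ge4$,
$$g_{i+1}/g_i\le(e(j+1))^{C_1}j^{-n_0/2}\le j^{2C_1-n_0/2}\le1/2.$$
Hence $\sum_ig_i\le2k^{C_1k}$. ∎

The second lemma shows that each pass of the algorithm halves the error, up to a term that is the same in every pass.

**Lemma 4.2.** One can choose $\tilde\varphi$ and constants $H,k_0$ so that, for $k\ge k_0$, a pass maps any $\theta\in\Theta$ to a $\theta^+$ with
$$|\theta^+-\bar\theta|\le\tfrac12|\theta-\bar\theta|+C(Z+\zeta+M^{-1/2}).$$
Here $\zeta$ does not depend on $\theta$, and $\|\zeta\|_{L^2}\le CM^{-1/2}$.

*Proof.* Write $\delta=|\theta-\bar\theta|$ and $E=\|\hat\rho_{N_0}-\rho_{N_0}\|$. Since $\rho_{N_0}\ge0$, we have $\|\rho^+-\rho_{N_0}\|\le E$. Markov kernels do not increase the total variation norm, and $\|\rho_t(P_\theta-P_{\bar\theta})\|\le B^2\delta$. Hence
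$$\|\rho^+P_\theta^s-\rho_{N_0+s}\|\le E+sB^2\delta.$$
Let $u$ be a function on $X\times A$ with $|u|\le\beta$ that is $\beta$-Lipschitz in $a$. Using Assumption 2.3 once more,
$$|\langle u,\mu_s^\theta-\mu_{N_0+s}\rangle|\le\beta\big(E+(s+1)B^2\delta\big).\tag{6}$$

For $\varepsilon_0\in(0,1]$, choose a polynomial $\tilde\varphi$ with $|\varphi-\tilde\varphi|,|D(\varphi-\tilde\varphi)|\le\varepsilon_0$ on the cube. Its degree and coefficients can be bounded in terms of $\varepsilon_0$, $B$ and the dimensions. Indeed, a $C^2$ ball is precompact in $C^1$, and polynomials are dense in $C^1$. Put
$$\zeta=\sum_{s=0}^H\alpha^s|\hat\varphi_{N_0+s}-\langle\tilde\varphi,\mu_{N_0+s}\rangle|.$$
Once $\varepsilon_0$ is fixed, (2) gives $\|\zeta\|_{L^2}\le CM^{-1/2}$. Applying (6) to $\varphi-\tilde\varphi$ and to $\varphi$ in (5),
$$|\hat F-F_{N_0}|\le\zeta+CE+C\delta\Big(\varepsilon_0+\sum_{s>H}(s+1)\alpha^s\Big),\tag{7}$$
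with $C$ independent of $\varepsilon_0$ and $H$.

The objective $\theta'\mapsto\theta'^\top\hat F-\langle V_{\theta'},\rho^+\rangle$ differs from $\Delta_{N_0}$ by a function with Lipschitz constant
$$E'=|\hat F-F_{N_0}|+BE/(1-\alpha).$$
Comparing its values at $\theta^+$ and $\bar\theta$ gives
$$|\theta^+-\bar\theta|^2/B\le\Delta_{N_0}(\theta^+)\le E'|\theta^+-\bar\theta|+1/M.$$
Therefore $|\theta^+-\bar\theta|\le BE'+(B/M)^{1/2}$. Now insert (7) and Lemma 4.1. The coefficient of $\delta$ is at most
$$C\Big(1/k+\varepsilon_0+\sum_{s>H}(s+1)\alpha^s\Big).$$
This is at most $1/2$ when $\varepsilon_0$ is small and $H,k_0$ are large. ∎

**Theorem 4.3.** Under Assumptions 2.1–2.4, for all $M\ge2$, $N\ge H$ and $k\ge k_0$, Algorithm 1 satisfies
$$\|\hat\theta-\bar\theta\|_{L^2}\le C\|\hat\rho_0-\rho_0\|\prod_{t=1}^{N-H}\frac C{k_t^r}+\frac{k^{Ck}}{\sqrt M}.\tag{8}$$
In particular, $k=k_0$ gives
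$$\|\hat\theta-\bar\theta\|_{L^2}\le\frac{C^{N+1}}{((N-H)!)^r}+\frac C{\sqrt M}.\tag{9}$$
For large $M$, the choice $k=\lceil\log M/(\log\log M)^2\rceil$ gives
$$\|\hat\theta-\bar\theta\|_{L^2}\le C\Big(\frac{C(\log\log M)^2}{\log M}\Big)^{r(N-H)}+M^{-1/2+C/\log\log M}.\tag{10}$$

*Proof.* Lemma 4.2 holds for each realization of the data, simultaneously for all $\theta$. It can therefore be iterated along the data-dependent weights. The initial error is at most $2B$, so
$$|\hat\theta-\bar\theta|\le2B/M+C(Z+\zeta+M^{-1/2}).$$
Taking $L^2$ norms proves (8). For (9) use $k_t\ge(N_0-t+1)/n_0$, and for (10) use $k_t\ge k$. ∎

**Remark 4.4.** If $\rho_0$ is known, (8) with $\hat\rho_0=\rho_0$ and $k=k_0$ gives the parametric rate already at $N=H$. The need for growing length, proved next, is thus due to the unknown initial distribution.

## 5. Optimality analysis

From now on $\nu=\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $N\ge1$. Put
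$$D=\lceil2e(N+1)/\sigma^2+2\log(2M)\rceil.$$
We first work with scalar models, $X=A=[-1,1]$.

We use three classical facts [19]:

- *Markov's inequality:* $\sup|p'|\le(\deg p)^2\sup|p|$ on $[-1,1]$ for every polynomial $p$.
- *Bernstein's inequality:* differentiation multiplies the supremum norm, or the $L^1$ norm over a period, of a trigonometric polynomial by at most its degree.
- *The Dirichlet kernel bound:* $\int_0^{2\pi}|\sum_{h=0}^{n-1}e^{ihz}|\,dz\le C\log(2n)$.

**Lemma 5.1.** In a scalar model, suppose $(\theta,\rho_0)$ and $(\theta',\rho_0')$ give trajectories $(\eta_0,\dots,\eta_N)$ with equal moments up to total degree $D$. Then every estimator has $L^2$ error at least $|\theta-\theta'|/4$ under one of the two.

*Proof.* The trajectories lie in $[-1,1]^d$ with $d=2(N+1)$. Expand the Gaussian likelihood ratio in Hermite polynomials, as in [16]. By Cauchy–Schwarz, the $L^1$ distance between the two densities of one observed trajectory is at most
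$$\Big(\sum_{|\mathbf d|>D}\frac4{\sigma^{2|\mathbf d|}\mathbf d!}\Big)^{1/2}=2\Big(\sum_{s>D}\frac{(d/\sigma^2)^s}{s!}\Big)^{1/2}\le2e^{(ed/\sigma^2-D)/2}\le\frac1M.$$
The densities of the full data sets are therefore within $L^1$ distance $1$, so their minimum has integral at least $1/2$. By the triangle inequality, the two mean absolute errors sum to at least $|\theta-\theta'|/2$. ∎

### 5.1. Hiding a change of cost for one step

Let $T_j(\cos z)=\cos jz$ be the Chebyshev polynomials. Let $\lambda$ be the law of $\cos z$ when $z\in[0,\pi]$ has density proportional to $\sin^{2r}z$. Write $\operatorname{av}(G)=\pi^{-1}\int_0^\pi G(\cos z)\,dz$. For polynomials $p$ and $G$,
$$\int p\,G(T_K)\,d\lambda=\operatorname{av}(G)\int p\,d\lambda\qquad\text{if }\deg p+2r<K.\tag{11}$$
Indeed, $p(\cos z)\sin^{2r}z$ has only frequencies below $K$, whereas $G(\cos Kz)$ has only multiples of $K$. In particular,
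$$\int pT_\omega\,d\lambda=0\qquad\text{if }\deg p+2r<\omega.\tag{12}$$

For an integer $K\ge2$, take
$$\varphi(x,a)=\big(a^2-2K^{-4}aT_K(x),\,-2a\big),\qquad\Theta=\{(1,\vartheta):|\vartheta|\le1/2\}.\tag{13}$$
Our kernels will not depend on the action. The optimal policy is then $\pi_\vartheta=\vartheta+K^{-4}T_K$, and $\Delta_t(\theta)=|\theta-\bar\theta|^2/(1-\alpha)$. By Markov's inequality, Assumptions 2.2 and 2.3 hold with an absolute constant, for every $\rho_0$.

**Lemma 5.2.** Let $0<\tau\le D^{-2}$ and $\delta=\tau K^{-4}$. There is a polynomial $b$ of degree at most $DK$ with $|b|\le4D^3\tau$ on $X$, and there are numbers $\bar a_0=1,\bar a_1,\dots,\bar a_D$, such that
$$\int p\,\pi_0^l\,(1+b)\,d\lambda=\int p\,\pi_\delta^l\,d\lambda=\bar a_l\int p\,d\lambda\tag{14}$$
whenever $0\le l\le D$ and $\deg p+2r<K$.

*Proof.* Put
$$G_\tau=2\sum_{j=1}^D\operatorname{av}(T_j(\cdot+\tau))\,T_j,\qquad b=G_\tau(T_K).$$
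By orthogonality of the $T_j$, we have $\operatorname{av}(G(1+G_\tau))=\operatorname{av}(G(\cdot+\tau))$ whenever $\deg G\le D$. Taking $G(u)=(K^{-4}u)^l$ and using (11) gives (14).

Markov's inequality gives $|T_j^{(s)}|\le j^{2s}$ on $[-1,1]$. Since $\operatorname{av}(T_j)=0$ for $j\ge1$, Taylor's formula yields
$$|\operatorname{av}(T_j(\cdot+\tau))|\le e^{j^2\tau}-1\le2j^2\tau.$$
Summing over $j\le D$ bounds $b$. ∎

This already shows that a weak Feller kernel is not enough for Theorem 4.3.

**Proposition 5.3.** For all $M,N\ge1$ there is a scalar model with dynamics $x_{t+1}=x_t$, satisfying Assumptions 2.2 and 2.3 with an absolute constant, in which every estimator has worst-case $L^2$ error at least $c(N+\log M)^{-7}$.

*Proof.* Take $K=D+2r+1$ and $\tau=1/(4D^3)$. Then $(1+b)\lambda$ is a probability measure. Compare $\vartheta=0$ started from $(1+b)\lambda$ with $\vartheta=\delta$ started from $\lambda$. The trajectories are constant in time, so (14) matches all their moments up to degree $D$. Apply Lemma 5.1, noting that $\delta\ge cD^{-7}$. ∎

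### 5.2. Hiding it along a whole trajectory

A smooth kernel damps the perturbation $b$, so $b$ must be recreated at every step. We store it in $L$ invisible high-frequency modes. The kernel passes each mode to the next with a small gain $\gamma$.

Joint moments across time could reveal interference between these modes. Separating all their frequencies by $D$ would prevent this, but the frequencies would be too high to give the sharp threshold. The next lemma allows much closer spacing: a test polynomial of degree $d$ disturbs only about $d/J$ of the occupied modes.

Fix integers $J,L\ge1$ and a number $0<\gamma\le1/(2L)$. For $1\le i\le L$, let $2^{v(i)}$ be the largest power of two dividing $i$, and set
$$I_i=\{i-2^{v(i)}+1,\dots,i\},\qquad\omega_i=2(J+2r)\big(i+2L(1+v(i))\big).$$
For $1\le m\le L$, let $\mathcal I(m)$ consist of $m$ and the positive integers obtained from it by repeatedly clearing the lowest nonzero binary digit. Put $\mathcal I(0)=\emptyset$. The intervals $I_i$, $i\in\mathcal I(m)$, partition $\{1,\dots,m\}$, and $0\le m-i<2^{v(i)}$ for each such $i$. This is the decomposition used in [17].

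For $0\le m\le L$ and $1\le j\le L$, define
$$u_m=2\sum_{i\in\mathcal I(m)}\gamma^{-i}T_{\omega_i},\qquad w_j=\sum_{i\le L:\ j\in I_i}\gamma^iT_{\omega_i}.$$
Finally, put
$$W(x,x')=\sum_{j=2}^Lw_j(x)\,(u_{j-1}-u_{j-2})(x').$$

**Lemma 5.4.** Let $p$ be a polynomial of degree $d$.

(a) If $d\le JL$, then $\int pu_m\,d\lambda=\int pw_j\,d\lambda=0$.

(b) If $1\le j\le m-\lfloor d/J\rfloor$, then $\int pu_mw_j\,d\lambda=\int p\,d\lambda$.

(c) On $X\times X$ we have $|W|\le16L\gamma$. For every $x\in X$,
$$\int_0^\pi|W(x,\cos z)|\,dz\le C\gamma\log^2(2L).$$

*Proof.* **Part (a).** This follows from (12), since $\omega_i>JL+2r$.

**Part (b).** Here $d<J(m-j+1)\le JL$. Expand $u_mw_j$ using $2T_\omega T_{\omega'}=T_{\omega+\omega'}+T_{|\omega-\omega'|}$. The sum frequencies contribute nothing, by (12). Exactly one $i\in\mathcal I(m)$ has $j\in I_i$, and this diagonal term contributes $\int p\,d\lambda$.

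Now take $i\in\mathcal I(m)$ and $i'\ne i$ with $j\in I_{i'}$. If $v(i)\ne v(i')$, then $|\omega_i-\omega_{i'}|\ge2(J+2r)L$. If $v(i)=v(i')=v$, then $|\omega_i-\omega_{i'}|=2(J+2r)|i-i'|$ and $|i-i'|\ge2^{v+1}$. In this case
$$m-j+1=(m-i)+(i-i')+(i'-j)+1\le|i-i'|+2^{v+1}\le2|i-i'|.$$
In both cases,
$$|\omega_i-\omega_{i'}|\ge(J+2r)(m-j+1)>d+2r,$$
so the term vanishes by (12).

**Part (c).** The uniform bound follows from $|u_m|\le4\gamma^{-m}$ and $|w_j|\le2\gamma^j$. Separating the leading terms gives
$$W(x,x')=2\gamma\sum_{j=2}^LT_{\omega_j}(x)T_{\omega_{j-1}}(x')+O(L\gamma^2)$$
uniformly on $X\times X$, and $L\gamma^2\le\gamma$.

Group the indices $j$ by the pair $(v(j),v(j-1))$. One entry of this pair is zero, so there are at most $2\log_2L$ groups. Each group is an arithmetic progression along which $\omega_j$ and $\omega_{j-1}$ are affine in $j$, with nonzero integer slope.

Set $x'=\cos z$ and write both cosines as exponentials. The sum over one group becomes four geometric sums of at most $L$ terms. Each has ratio $e^{i(hz+z_0)}$, for a nonzero integer $h$ and a real $z_0$. The Dirichlet kernel bound gives $C\log(2L)$ for the integral of its modulus. Summing over the groups proves (c). ∎

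**Theorem 5.5.** Let $\nu=\mathcal N(0,\sigma^2I)$, $n_\ell\ge2$, and $B\ge B_0$, where $B_0$ depends only on $r$ and the dimensions. For all sufficiently large $M$ and all $1\le N\le\log M$,
$$R(M,N)\ge\max\Big\{\big[(\log M)(\log\log M)^C\big]^{-(rN+2r+7)},\ \frac c{\sqrt{M(N+1)}}\Big\}.$$

*Proof.* **Part 1 (Construction).** Set
$$J=\Big\lceil\frac{D\log\log M}N\Big\rceil,\qquad L=N+\Big\lfloor\frac DJ\Big\rfloor,\qquad\Omega=\max_i\omega_i,\qquad K=4\Omega,$$
$$\gamma=\frac{\Omega^{-r}}{100\log^2(2L)},\qquad\beta=\frac{\gamma^L}8,\qquad\tau=\frac\beta{4D^3(DK)^r}.$$
Then $D<JL$, $D+2\Omega+2r<K$, and $L\gamma\le1/100$.

Use the cost (13), and take $b$ and $\delta$ from Lemma 5.2. By Bernstein's inequality, $z\mapsto b(\cos z)$ and its first $r$ derivatives are bounded by $\beta$. Define
$$f_{-1}=1,\qquad f_m=(1+b)(1+\beta u_m)\quad(0\le m\le L).$$
These functions are positive, since $|\beta u_m|\le1/2$. They integrate to one against $\lambda$, by (14) and Lemma 5.4(a).

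Let $Q(dx'\mid x,a)=h(x,x')\lambda(dx')$, where
$$\begin{aligned}h(x,x')&=1+\beta^{-1}\sum_{j=1}^Lw_j(x)(f_{j-1}-f_{j-2})(x')\\&=1+\beta^{-1}w_1(x)b(x')+(1+b(x'))W(x,x').\end{aligned}\tag{15}$$
The first expression shows that $h(x,\cdot)$ integrates to one. The second gives $|h-1|\le34L\gamma\le1/2$. So $Q$ is a Markov kernel, and it is weak Feller because $h$ is a polynomial.

**Part 2 (Smoothness).** Fix $x$ and let $G(z)=h(x,\cos z)$. The trigonometric polynomial $W(x,\cos z)$ has degree at most $\Omega$. Lemma 5.4(c), Bernstein's inequality in $L^1$ and Leibniz's rule give
$$\int_0^\pi|G^{(s)}|\,dz\le C\big(1+\Omega^r\gamma\log^2(2L)\big)\le C,\qquad s\le r.$$
The Lebesgue density of $Q(\cdot\mid x,a)$ at $x'=\cos z$ is a constant multiple of $\sin^{2r-1}(z)G(z)$. Since $d/dx'=-(\sin z)^{-1}d/dz$, its derivative of order $s$ has the form
$$\sin^{2r-1-2s}(z)\sum_{i\le s}t_{s,i}(z)G^{(i)}(z),$$
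with fixed trigonometric polynomials $t_{s,i}$.

For $s<r$ this vanishes at $x'=\pm1$, so extension by zero creates no point masses. For $s\le r$ its $L^1$ norm is bounded, since $|dx'|=\sin z\,dz$. Thus $\|q_{x,a}\|_{(r)}$ is bounded in terms of $r$ alone. The second inequality of Assumption 2.1 is trivial.

**Part 3 (Moment matching).** We compare $\vartheta=\delta$ started from $\lambda$ with $\vartheta=0$ started from $f_L\lambda$. Fix a monomial $\prod_{t=0}^Nx_t^{d_t}a_t^{l_t}$ of total degree at most $D$, and put
$$s_t=\bar a_{l_t}\int x^{d_t}d\lambda.$$
Every polynomial to which we apply (14) below has degree at most $D+2\Omega$.

Under the first hypothesis, (14) and Lemma 5.4(a) give
$$\int x^{d_t}\pi_\delta(x)^{l_t}h(x,x')\,\lambda(dx)=s_t\qquad\text{for all }x'.$$
Integrating out $x_0,x_1,\dots$ in turn shows that the monomial has expectation $\prod_ts_t$.

For the second hypothesis, define linear functionals and integers by
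$$\Psi_t(f)=\int f(x)\,\mathbb E_{\vartheta=0}\Big[\prod_{u=t}^Nx_u^{d_u}a_u^{l_u}\,\Big|\,x_t=x\Big]\lambda(dx),\qquad m_t=N-t+\sum_{u=t}^N\Big\lfloor\frac{d_u}J\Big\rfloor.$$
We prove by backward induction on $t$ that
$$\Psi_t(f_m)=\prod_{u=t}^Ns_u\qquad\text{for all }m_t\le m\le L.\tag{16}$$
For $t=N$, this follows from (14) and Lemma 5.4(a).

For $t<N$, the Markov property gives $\Psi_t(f_m)=\Psi_{t+1}(f')$, where
$$f'(x')=\int x^{d_t}\pi_0(x)^{l_t}f_m(x)h(x,x')\,\lambda(dx).$$
By (15), (14) and Lemma 5.4(a),
$$f'=s_t+\sum_{j=1}^Ls_{t,j}(f_{j-1}-f_{j-2}),\qquad s_{t,j}=\bar a_{l_t}\int x^{d_t}u_mw_j\,d\lambda.$$
Let $m'=m-\lfloor d_t/J\rfloor$, so that $m'\ge m_{t+1}+1$. Lemma 5.4(b) gives $s_{t,j}=s_t$ for $j\le m'$. These terms telescope, leaving
$$f'=s_tf_{m'-1}+\sum_{j>m'}s_{t,j}(f_{j-1}-f_{j-2}).$$
Every $f_i$ on the right has $i\ge m_{t+1}$. By the induction hypothesis, $\Psi_{t+1}$ takes the same value on all of them. The differences therefore contribute zero, and (16) follows.

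Since $m_0\le L$, we obtain $\Psi_0(f_L)=\prod_ts_t$. All moments up to degree $D$ agree, and Lemma 5.1 gives an error of at least $\delta/4$.

**Part 4 (Size of $\delta$).** Since $D\le\Omega$, we have $\delta\ge c\gamma^L\Omega^{-(2r+7)}$. For $N\le\log M$,
$$D\le C\log M,\qquad L\le N\Big(1+\frac1{\log\log M}\Big),\qquad\Omega\le CJL\log(2L)\le C(\log M)(\log\log M)^2.$$
Hence
$$\log(4/\delta)\le(rN+2r+7)(\log\log M+C\log\log\log M),$$
which is the first bound.

For the second bound, keep the model and start both hypotheses from $\lambda$. Compare $\vartheta=0$ with $\vartheta=\min\{\sigma,1/2\}/\sqrt{M(N+1)}$. Conditioning on the states bounds the Kullback–Leibler divergence by $1/2$. Pinsker's inequality bounds the $L^1$ distance by $1$, and we conclude as in Lemma 5.1.

In higher dimensions, draw the extra state coordinates independently from $\lambda$ at each step. Fix the extra action coordinates, features and weights at zero. The extra observations are independent of the others and have the same law under both hypotheses. ∎

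The hard model depends on $(M,N)$, but its constants do not. It has one unknown weight, a cost that is strongly convex in the action, and a closed loop satisfying $P_\theta(x,\cdot)\ge\lambda/2$. Assuming uniform ergodicity would therefore not improve the result.

### 5.3. The sharp threshold

**Theorem 5.6.** Let $R(M,N)$ be the minimax error under Assumptions 2.1–2.4, with $\nu=\mathcal N(0,\sigma^2I)$, $n_\ell\ge2$ and $B\ge B_0$. Put
$$N^\star=\frac{\log M}{2r\log\log M}.$$
As $M\to\infty$, the following hold.

(i) If $N\to\infty$ and $N\le\log M$, then
$$\log\frac1{R(M,N)}=(1+o(1))\min\{rN\log\log M,\ \tfrac12\log M\}.$$

(ii) Fix $\kappa\in(0,1)$. If $N\ge(1+\kappa)N^\star$, then $R(M,N)=O(M^{-1/2})$. If $1\le N\le(1-\kappa)N^\star$, then $R(M,N)\ge M^{-(1-\kappa)/2-o(1)}$.

(iii) For fixed $N\ge H$,
$$(\log M)^{-rN-2r-7-o(1)}\le R(M,N)\le(\log M)^{-r(N-H)+o(1)}.$$

Algorithm 1 attains all the upper bounds.

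*Proof.* The lower bounds follow from Theorem 5.5. The upper bounds in (i) and (iii) follow from (10).

For (ii), the first term of (9) equals $\exp(-(1+o(1))rN\log N)$. Since $\log N^\star\sim\log\log M$, this is at most $M^{-1/2}$ when $N\ge(1+\kappa)N^\star$ and $M$ is large. ∎

In terms of a target accuracy, the threshold takes the following form.

**Corollary 5.7.** In the setting of Theorem 5.6, fix $\kappa\in(0,1)$ and let
$$N_\varepsilon=\frac{\log(1/\varepsilon)}{r\log\log(1/\varepsilon)}.$$
As $\varepsilon\to0$, $O(\varepsilon^{-2})$ demonstrations of length at least $(1+\kappa)N_\varepsilon$ suffice for worst-case error $\varepsilon$. With length at most $(1-\kappa)N_\varepsilon$, no number of demonstrations polynomial in $1/\varepsilon$ suffices.

*Proof.* For $M=\lceil C\varepsilon^{-2}\rceil$ we have $N^\star\sim N_\varepsilon$, so Theorem 5.6(ii) gives the first claim.

For the second, take $M=\lceil\varepsilon^{-p}\rceil$ with any fixed $p\ge1$. Theorem 5.5 gives $R(M,N)\ge\varepsilon^{1-\kappa+o(1)}>\varepsilon$. Finally, $R$ is nonincreasing in $M$. ∎

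## 6. Conclusion

For well-conditioned IOC problems with smooth transition densities and Gaussian observation noise, each additional time step reduces the minimax error by a factor of about $(\log M)^r$, until the parametric rate is reached. An observer combined with convex cost updates attains this gain, and no estimator improves its leading exponent. Below the threshold length, polynomially many additional demonstrations cannot compensate in the worst case.

Three questions remain open: the additive constant in the exponent for fixed $N$, the effect of discretizing the convex subproblems, and the case of discontinuous process noise densities with continuous actions.
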